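# An exponential advantage in multi-photon quantum machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single photons, linear optical circuits and photon counters are the basic tools of photonic quantum machine learning. The capacity of such models grows polynomially with the photon number, but this does not say whether they can solve any task that a bright laser and a good receiver cannot. Here we prove that they can, by an exponential margin and without computational assumptions. Firstly, we construct two classes of passive $n$-mode circuits that one shot of $n$ indistinguishable photons tells apart with vanishing error. Classical light succeeds with probability at most $1/2+e^{-\Omega(n)}$, even with unlimited energy, an arbitrary quantum receiver and of order $\sqrt{n/\log n}$ adaptive passes through the same circuit. The same bound holds for all Gaussian protocols and for all probes read out by heterodyne detection, while $n-1$ photons in any state reveal nothing. The exponent is optimal up to a constant factor, and for this task the number of passes is optimal up to logarithms. Moreover, against any fixed number of passes, an exponential advantage in supervised learning persists when 11% of the photons are lost.

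## Introduction

Some of the strongest results in quantum machine learning (QML) concern learning from experiments. When the data are physical systems, a quantum learner can need exponentially fewer measurements than a conventional one, and the proofs require no complexity assumptions [2,3].

In photonics, the natural resource is the interference of many single photons in a linear circuit. Wang *et al.* [1] showed that the learning capacity of this model, defined as the rank of a quantum Fisher information matrix, grows polynomially with the photon number $n$. Learning an $m$-mode unitary then takes about $m/n$ training states, compared with about $m$ for single photons or coherent light (see also Ref. [4]). They also observed lower test errors with more photons in a metric learning task. These comparisons count distinct training states or fix the ansatz. They leave open how large the advantage can be, and whether it survives against the best possible use of classical light.

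Exponential separations are known for other optical problems. Entanglement, squeezing or an ancilla qubit help in learning random displacement channels [5–8], and some of these bounds hold for coherent probes of any energy [7,8]. There, brightness is of no use because the displacement does not grow with the probe amplitude. For a passive channel, Conlon *et al.* [9] obtained a super-exponential advantage of squeezed light, under a cap on the energy. Passive circuits are a difficult setting without such a cap. A bright pulse measures the whole output field to any precision, so shot noise cannot be the source of hardness.

In this study, we show that multi-photon interference nevertheless gives an exponential advantage for passive circuits, with no restriction on the competitor's energy. Specifically, (1) we give a classification task that $n$ photons solve in one shot, while classical light remains exponentially close to guessing even after many adaptive passes through the same circuit; (2) we show that no task admits a gap of larger order in the exponent; (3) we give a supervised learning task in which the separation survives a constant rate of photon loss. To our knowledge, these are the first exponential separations of this kind for passive linear optics.

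## Multi-photon and semiclassical learners

A data point is an $m$-mode unitary $V$ with a label $y=\pm1$. It plays the role of the data-encoding circuit of Ref. [1]. As in the unitary learning task of that work, the learner has no description of $V$ and must send light through it. One *use* is one forward pass in a single temporal, spectral and polarization mode. The learner outputs a guess $\hat y$. Its *test error* is $\Pr[\hat y\ne y]$, and its *bias* is $\mathbb E[y\hat y]=1-2\Pr[\hat y\ne y]$.

Our multi-photon learner uses each circuit once. It injects the Fock state $|\bar n\rangle=|1,\dots,1\rangle$ and counts the photons at the outputs.

We compare it with three families of learners, which we call *semiclassical*. Each may use the same circuit $r$ times, adaptively, with unlimited energy and computation.

1. **Single-mode probes with any receiver.** In each use the light occupies one mode $x\in\mathbb C^m$, an arbitrary superposition of the input ports that may be chosen at random. Its state is arbitrary and may be entangled with a quantum memory. The outputs may be stored and measured jointly. This includes a single photon, every multimode coherent state and every mixture of coherent states, and hence all classical light.
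2. **Gaussian protocols.** Probes and ancillas start in any state with a non-negative Wigner function. They are processed by Gaussian unitaries and homodyne measurements with feed-forward. Squeezing and entanglement are unlimited.
3. **Any probe with heterodyne detection.** The probe is arbitrary and may be entangled with a memory. All outputs of $V$ are heterodyned after each use.

Each of these learners can be simulated by an algorithm that makes $r$ exact matrix–vector queries $x\mapsto Vx$ (see Methods). Our bounds hold for every such algorithm.

## Classifying circuits with multi-photon states

Let $m=n\ge4$ be even. Divide the outputs into an upper and a lower half, and let $Z$ be the diagonal matrix equal to $+1$ on the upper half and $-1$ on the lower half. Our circuits have three independent layers,

$$V=RWB. \tag{1}$$

The layer $B$ groups the inputs by a uniformly random perfect matching. Each pair has its own upper and lower output, and is treated independently in one of two ways.

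- With probability $p$ the pair is *split*. One of its modes, chosen uniformly, is routed up and the other down.
- Otherwise it is *mixed* by the balanced beam splitter $\frac1{\sqrt2}\begin{pmatrix}1&e^{i\phi}\\1&-e^{i\phi}\end{pmatrix}$, with $\phi$ uniform.

The layer $W=W_+\oplus W_-$ applies independent Haar-random unitaries to the two halves. The layer $R$ is a weak crosstalk, whose density with respect to Haar measure is

$$q(R)\propto(n+\operatorname{Re}\operatorname{tr}R)^{2D},\qquad D=n^{10}. \tag{2}$$

Let $\sigma=(-1)^{\text{number of split pairs}}$. We choose $y$ uniformly and draw $V$ conditioned on $\sigma=y$. In this section $p=1/2$, so this is the same as drawing $V$ freely and setting $y=\sigma$. The task is to decide whether an even or an odd number of beam splitters is missing.

**Theorem 1.** *For this task the following hold.*

*(a) One shot of $|\bar n\rangle$, followed by counting the photons in the lower half, has test error at most $2/n^2$.*

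*(b) Every semiclassical learner with $r\ge1$ uses has bias at most*

$$\delta=n^{23r^2}\,(6/7)^{n/2}. \tag{3}$$

*Given $T$ independent circuits with the same label, and $r$ uses of each, its bias is at most $T\delta$.*

*(c) Consider any quantum protocol that sends at most $n_j$ photons in its $j$th use, where $\sum_jn_j\le n-1$. Its test error is exactly $1/2$.*

For $r\le\frac1{30}\sqrt{n/\ln n}$, Eq. (3) gives $\delta\le e^{-n/20}$. A semiclassical learner then needs exponentially many circuits to identify a class that $n$ photons identify from one. Both the source and the detector matter. The first family shows that no receiver can compensate for classical light, and the third that no probe can compensate for heterodyne detection.

Part (a) is the Hong–Ou–Mandel effect [10]. A mixed pair sends zero or two photons to the lower half, and a split pair sends exactly one. The layer $W$ preserves the total, and $R$ barely disturbs it.

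To see why classical light fails, consider

$$M=B^\dagger ZB. \tag{4}$$

This matrix has one $2\times2$ block per pair. The block is $\pm\operatorname{diag}(1,-1)$ for a split pair and $\begin{pmatrix}0&e^{i\phi}\\e^{-i\phi}&0\end{pmatrix}$ for a mixed pair. Thus $y$ is the permanent of $M$, in line with the general formula for binned photon counts [11]. If the learner queries the columns of an $n\times r$ matrix $X$, the layer $W$ erases everything except $X^\dagger MX$. These are $r^2$ linear functions of $M$, and $R$ limits each of them to $O(\log n)$ bits. We show that the permanent has exponentially small correlation with any such data.

The next result shows that Eq. (3) has essentially the right form.

**Theorem 2.** *(a) For large $n$, the task above can be solved with test error at most $1/n^2$ by $O(\sqrt n\log n)$ coherent pulses and heterodyne detection.*

*(b) Consider any distribution of labelled circuits on $m\ge n$ modes. Suppose that one shot of $n$ single photons in distinct modes, followed by any measurement, has bias $\gamma$. Then one coherent pulse of mean photon number $n$, followed by a suitable measurement, has bias $(4e)^{-n}\gamma$.*

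Hence the largest possible ratio between the bias of one shot of $n$ single photons and that of one classical pulse is $e^{\Theta(n)}$.

## Supervised learning with lossy multi-photon states

One lost photon destroys the parity used above. We remove this fragility, and at the same time introduce a target that has to be learned from training data.

We place many constant-size copies of the circuit side by side and let their labels spell a word of an error-correcting code. A block that loses a photon is recognized by its total count. The multi-photon learner reads the intact blocks and decodes the word, whereas a semiclassical learner gains too little from each block to do so. This is the principle of wiretap coding [12].

**Theorem 3.** *Fix $r\ge1$ and a transmission $\eta>\sqrt7/3\approx0.882$. There is a constant $c>0$ such that, for all large $n$, there is a distribution of $n$-mode circuits with a family of target labels $y_w$, indexed by $w\in\mathbb F_2^k$ with $k\ge cn$, for which the following hold.*

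*(a) Let each photon of $|\bar n\rangle$ survive independently with probability $\eta$. From $L\le n$ labelled training circuits, each used once, a polynomial-time learner identifies $w$ with probability at least $1-e^{-cn}$. It then has test error at most $e^{-cn}$ with one shot per test circuit.*

*(b) For all but a fraction $e^{-cn}$ of the targets, every semiclassical learner with $r$ uses of the test circuit has test error at least $1/2-e^{-cn}$. This holds even if it suffers no loss and has unlimited training data.*

No shot is discarded. For fixed $r$ and $\eta$, loss costs only a constant factor in the number of photons.

## Discussion

We have shown that the hardware considered in Ref. [1] supports an unconditional exponential learning advantage. On the task of Theorem 1, the last photon takes the test error from $1/2$ to nearly zero.

In contrast with a capacity bound, this result constrains every competitor in the three families, whatever its architecture or training. It also does not rest on the hardness of boson sampling. Binned parities can be estimated efficiently from a description of the circuit [11], so a classically simulable observable can still give an exponential advantage when the circuit is unknown.

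The result has a definite scope. It concerns data presented as optical circuits and probed in the forward direction, and the tasks are designed for the separation. The constants are not optimized: for $r=1$, Eq. (3) becomes nontrivial only at about 2300 photons.

Several questions remain. Firstly, $n$ bright pulses can always emulate $n$ single photons, by measuring the occupied columns of $V$. We do not know whether about $\sqrt n$ pulses suffice for every task. Secondly, the best loss threshold is unknown. Thirdly, sharp bounds for a few photons would bring the separation within reach of programmable chips.

## References

[1] Y. Wang, Z. Yin, T. Haug *et al.*, A scalable advantage in multi-photon quantum machine learning, arXiv:2511.21951 (2025).

[2] H.-Y. Huang *et al.*, Quantum advantage in learning from experiments, Science **376**, 1182 (2022).

[3] S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, Proc. FOCS 2021, 574.

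[4] T. J. Volkoff and A. T. Sornborger, Learning linear optical circuits with coherent states, arXiv:2304.00107 (2023).

[5] C. Oh *et al.*, Entanglement-enabled advantage for learning a bosonic random displacement channel, Phys. Rev. Lett. **133**, 230604 (2024).

[6] A. A. Baiju *et al.*, Quantum advantage in learning single mode bosonic channels, arXiv:2609.30374 (2026).

[7] J. Cotler, D. L. Danielson and I. Kannan, Quantum advantage for sensing properties of classical fields, arXiv:2602.17591 (2026).

[8] I. Kannan *et al.*, Exponential quantum advantage for learning signals with a single qubit, arXiv:2608.13521 (2026).

[9] L. O. Conlon *et al.*, Super-exponential advantage of squeezed light in phase estimation under discrete phase randomisation, arXiv:2610.03657 (2026).

[10] C. K. Hong, Z. Y. Ou and L. Mandel, Measurement of subpicosecond time intervals between two photons by interference, Phys. Rev. Lett. **59**, 2044 (1987).

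[11] B. Seron *et al.*, Efficient validation of boson sampling from binned photon-number distributions, Quantum **8**, 1479 (2024); Efficient classical algorithm for estimating linear statistics of boson sampling, arXiv:2609.35447 (2026).

[12] A. D. Wyner, The wire-tap channel, Bell Syst. Tech. J. **54**, 1355 (1975).

[13] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009), Ch. 5.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995), Ch. 5.

[15] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions* (NBS, 1964), Ch. 9.

[16] M. Sipser and D. A. Spielman, Expander codes, IEEE Trans. Inf. Theory **42**, 1710 (1996).

[17] A. Mari and J. Eisert, Positive Wigner functions render classical simulation of quantum computation efficient, Phys. Rev. Lett. **109**, 230503 (2012).

[18] V. Veitch, N. Wiebe, C. Ferrie and J. Emerson, Efficient simulation scheme for a class of quantum optics experiments with non-negative Wigner representation, New J. Phys. **15**, 013037 (2013).

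[19] X. Sun, D. P. Woodruff, G. Yang and J. Zhang, Querying a matrix through matrix-vector products, ACM Trans. Algorithms **17**, 31 (2021).

[20] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[21] D. G. Glynn, The permanent of a square matrix, Eur. J. Combin. **31**, 1887 (2010).

## Methods

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use four standard facts.

**(F1)** The first fundamental theorem of invariant theory [13]. Suppose a polynomial of degree at most $2d$ in the entries of a complex matrix $F$ and their conjugates is invariant under $F\mapsto UF$ for all unitary $U$. Then it is a polynomial of degree at most $d$ in the entries of $F^\dagger F$. When other variables are present, we apply this to each coefficient.

**(F2)** Markov's polynomial inequality [14]. A real polynomial of degree at most $D$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2D^2$ there.

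**(F3)** The Bessel function $J_0(t)=\mathbb E_\phi e^{it\cos\phi}$ takes values in $[-0.403,1]$ for real $t$ [15].

**(F4)** There are constants $\rho,\beta>0$ and, for all large $\ell$, binary linear codes of length $\ell$ and dimension at least $\rho\ell$ that correct $\beta\ell$ errors in polynomial time [16].

### Reduction to matrix–vector queries

**Lemma 1.** *For each semiclassical learner with $r$ uses, there is a randomized algorithm with $r$ adaptive queries $x\mapsto Vx$ that has the same output distribution for every $V$.*

*Proof.* In the first family, the circuit transfers the state of mode $x$ to mode $Vx$. After one query the algorithm knows the joint state of the output and the memory, so it can sample any later measurement.

In the second family, we use the phase-space simulation of Refs. [17,18]. Sample a point from the initial Wigner function. Gaussian unitaries move it affinely, and homodyne measurements read its coordinates. A use of the circuit maps the probe amplitudes $\alpha$ to $V\alpha$, which is one query.

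In the third family, recall that the circuit maps the coherent state $|\alpha\rangle$ to $|V\alpha\rangle$. Heterodyning the output is therefore equivalent to heterodyning the probe and replacing the outcome $\alpha$ by $V\alpha$. The memory is left in the same conditional state. ∎

To bound the bias, we may fix the algorithm's randomness. By linearity we may also take its queries to be orthonormal, replacing a redundant query by any new orthogonal one. Call an $n\times r$ matrix with orthonormal columns a *frame*. The queries form a frame $X$, the answers form the frame $Y=VX$, and $X=X(Y)$ is determined by the answers. All densities on frames refer to the uniform probability measure $dY$.

Suppose that $V$ has a continuous density with respect to Haar measure. Let $P(Y|X)$ be the average of this density over $\{V:VX=Y\}$. For a fixed frame $X$, this is the density of $VX$. The next lemma is the usual rotation-invariance argument for matrix–vector queries (compare Ref. [19]).

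**Lemma 2.** *The answers of an adaptive algorithm have density $P(Y|X(Y))$. If several independent circuits $V_b$ are queried in parallel, the density is $\prod_bP_b(Y_b|X_b(Y))$.*

*Proof.* First let $V$ be Haar distributed. By induction on $j$, given the first $j$ answers, $V$ is uniform among the unitaries consistent with them. The next answer is then uniform on the unit sphere orthogonal to the earlier ones. Hence $Y$ is uniform, and given $Y$ the circuit is uniform on $\{V:VX(Y)=Y\}$. Weighting by the density of $V$ proves the claim. The same argument applies to a product of Haar measures. ∎

### Multi-photon readout

**Lemma 3.** *With probability at least $1-e^{-n}$, we have $\|R-I\|_F\le n^{-2}$.*

*Proof.* Put $\tau=n^{-2}$. Equation (2) says that $q(R)\propto\big(1-\|R-I\|_F^2/(4n)\big)^{2D}$.

The unitary group lies on a sphere of radius $\sqrt n$ in $\mathbb R^{2n^2}$. By comparing volumes, a maximal $\tau/2$-separated subset has at most $(1+4\sqrt n/\tau)^{2n^2}$ points. The balls of radius $\tau/2$ around these points cover the group and have equal Haar measure. Thus the ball of radius $\tau/2$ around $I$ has measure at least $(1+4n^{5/2})^{-2n^2}$, and

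$$\Pr[\|R-I\|_F>\tau]\le(1+4n^{5/2})^{2n^2}\left(\frac{1-\tau^2/(4n)}{1-\tau^2/(16n)}\right)^{2D}\le e^{2.6n^3-3n^5/8}\le e^{-n}.$$

We used $(1-4t)/(1-t)\le e^{-3t}$, and $\ln(1+4n^{5/2})\le1.3n$ for $n\ge4$. ∎

*Proof of Theorem 1(a).* Let $a_+^\dagger$ and $a_-^\dagger$ create photons in the upper and lower outputs of a pair. A mixed pair produces $\frac12e^{i\phi}(a_+^{\dagger2}-a_-^{\dagger2})|0\rangle$, and a split pair produces $a_+^\dagger a_-^\dagger|0\rangle$. After $WB$, the number $N_-$ of photons in the lower half therefore satisfies $(-1)^{N_-}=\sigma$ with certainty.

The layer $R$ changes the state by at most $\|R^{\otimes n}-I\|\le n\|R-I\|$ in norm. By Lemma 3, the guess $\hat y=(-1)^{N_-}$ is wrong with probability at most $n^{-2}+e^{-n}\le2/n^2$. This holds for every $B$, and hence for every $p$ and either label. ∎

### Fourier coefficients of the label

We treat two cases together. Theorem 1 uses $(p,\lambda)=(1/2,\,6/7)$, and Theorem 3 uses $(p,\lambda)=(1/4,\,7/9)$.

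**Lemma 4.** *For every Hermitian $n\times n$ matrix $\Xi$,*

$$\big|\mathbb E\big[y\,e^{i\operatorname{tr}(\Xi M)}\big]\big|\le2n\lambda^{n/2}.$$

*Proof.* Write $\mathbb E_0$ for the expectation before conditioning on $\sigma$. Put $\xi_a=\Xi_{aa}$ and $c_{ab}=\cos(\xi_a-\xi_b)$. Given the matching, the pairs are independent, so

$$\mathbb E_0\big[\sigma e^{i\operatorname{tr}(\Xi M)}\big]=\frac1{(n-1)!!}\sum_{\text{matchings}}\ \prod_{\{a,b\}}\big[(1-p)J_0(2|\Xi_{ab}|)-p\,c_{ab}\big]. \tag{5}$$

For $J\in[-0.403,1]$ and $c\in[-1,1]$ we claim that

$$|(1-p)J-pc|\le\lambda-(1-\lambda)c. \tag{6}$$

The left side is convex in $c$, so it suffices to check the endpoints. At $c=-1$ the right side is $1$. At $c=1$ the left side is at most $\max\{1-2p,\ p+0.403(1-p)\}$. This equals $0.7015<5/7$ for $p=1/2$ and $0.55225<5/9$ for $p=1/4$, which proves Eq. (6).

Let $g_0,g_1,g_2$ be independent standard real Gaussians, and set

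$$\zeta_a=\sqrt\lambda\,g_0+i\sqrt{1-\lambda}\,(g_1\cos\xi_a+g_2\sin\xi_a).$$

Then $\mathbb E[\zeta_a\zeta_b]=\lambda-(1-\lambda)c_{ab}$. Wick's formula, Hölder's inequality and $1-\lambda\le\lambda$ give

$$\sum_{\text{matchings}}\prod_{\{a,b\}}[\lambda-(1-\lambda)c_{ab}]=\mathbb E\prod_a\zeta_a\le\max_a\mathbb E|\zeta_a|^n\le\lambda^{n/2}\,\mathbb E(g_0^2+g_1^2)^{n/2}=\lambda^{n/2}\,n!!.$$

Since $n!!\le n\,(n-1)!!$, the modulus of Eq. (5) is at most $n\lambda^{n/2}$.

Finally, let $\mu=\mathbb E_0\sigma=(1-2p)^{n/2}\le2^{-n/2}$. For any bounded function $f$ of $M$,

$$\mathbb E[yf]=\frac{\mathbb E_0[\sigma f]-\mu\,\mathbb E_0[f]}{1-\mu^2}.$$

For $f=e^{i\operatorname{tr}(\Xi M)}$ its modulus is at most $\frac{16}{15}(n+1)\lambda^{n/2}\le2n\lambda^{n/2}$. ∎

### Lower bounds for classifying circuits

Small Fourier coefficients are a standard obstruction to parity decision trees [20]. The next two lemmas let us use this idea for queries of infinite precision.

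Assume $r\le n/2$, since otherwise $\delta>1$. Let $\Omega$ be the set of Hermitian $r\times r$ matrices with $\|G\|\le1$. It is a symmetric convex body in $\mathbb R^{r^2}$. Let $\mathcal P$ be the space of real polynomials of degree at most $D$ on $\mathbb R^{r^2}$, with norm $\|f\|_\Omega=\max_\Omega|f|$.

**Lemma 5.** *There is a function $K(Y,G)$ such that, for every frame $F$, the frame $RWF$ has density $K(\cdot\,,F^\dagger ZF)$. For each $Y$, $K(Y,\cdot)$ belongs to $\mathcal P$. For each $G\in\Omega$, $K(\cdot\,,G)$ is a probability density.*

*Proof.* Complete $F$ and $Y$ to unitaries $(F,F_\perp)$ and $(Y,Y_\perp)$. The density of $RF$ at $Y$ is

$$\mathbb E_U\,q\big(YF^\dagger+Y_\perp UF_\perp^\dagger\big),$$

where $U$ is Haar distributed on $\mathrm U(n-r)$. This is a polynomial of degree at most $2D$ in $F$, $F_\perp$ and their conjugates. It is invariant under left multiplication of $F_\perp^\dagger$ by a unitary. By (F1), it depends on $F_\perp$ polynomially through $F_\perp F_\perp^\dagger=I-FF^\dagger$. On frames it therefore agrees with a polynomial $h_Y(F)$ of degree at most $2D$ in $F$ and its conjugate.

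The density of $RWF$ at $Y$ is $\mathbb E_Wh_Y(WF)$. This polynomial is invariant under separate unitary rotations of the upper and lower halves $F_\pm$ of $F$. By (F1), it has degree at most $D$ in the matrices $F_\pm^\dagger F_\pm=(I\pm G)/2$, where $G=F^\dagger ZF$. This defines $K$.

Every $G\in\Omega$ comes from a frame: take $F_\pm=\sqrt{(I\pm G)/2}$, padded with zero rows. Thus $K(\cdot\,,G)$ is a probability density. In particular $K(Y,\cdot)$ is real on $\Omega$, so it is a real polynomial. ∎

**Lemma 6.** *(i) For each $f\in\mathcal P$ there is a complex measure $\omega$ on Hermitian $r\times r$ matrices, of total variation at most $2(2D)^{r^2}\|f\|_\Omega$, such that $f(G)=\int e^{i\operatorname{tr}(\Theta G)}\,d\omega(\Theta)$ for all $G\in\Omega$.*

*(ii) There are points $G_1,\dots,G_N\in\Omega$, with $N\le(D+1)^{r^2}$, such that $\|f\|_\Omega\le\sum_i|f(G_i)|$ for all $f\in\mathcal P$.*

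*Proof.* (i) Put $\varepsilon=1/(4D^2)$, and define a linear map on $\mathcal P$ by

$$(\mathcal Tf)(G)=\mathbb E_Hf\big((1-\varepsilon)G+\varepsilon H\big),$$

where $H$ is uniform on $\Omega$. Applying (F2) on the segment from $G$ to $H$ gives $\|\mathcal Tf-f\|_\Omega\le\frac12\|f\|_\Omega$. Hence $\mathcal T$ is invertible, and $f=\mathcal Th$ with $\|h\|_\Omega\le2\|f\|_\Omega$.

Let $\varphi$ be the uniform probability density on $\varepsilon\Omega$. Since $\Omega$ is convex and symmetric,

$$f(G)=\big((h\mathbf 1_\Omega)*\varphi\big)\big((1-\varepsilon)G\big)\qquad\text{for }G\in\Omega.$$

By Plancherel's theorem and the Cauchy–Schwarz inequality, this convolution is the Fourier transform of a measure whose total variation is at most

$$\|h\mathbf 1_\Omega\|_2\,\|\varphi\|_2\le\|h\|_\Omega\,\varepsilon^{-r^2/2}\le2(2D)^{r^2}\|f\|_\Omega.$$

Rescaling the frequencies by $1-\varepsilon$ gives $\omega$.

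(ii) We use Fekete points. Take a basis $f_1,\dots,f_N$ of $\mathcal P$, and choose the $G_i\in\Omega$ to maximize $|\det(f_j(G_i))|$. The maximum is positive because $\Omega$ has interior points. By Cramer's rule, every $f\in\mathcal P$ can be written as $f=\sum_if(G_i)\,l_i$. Here $l_i(G)$ is the determinant with $G_i$ replaced by $G$, divided by the maximal one. Thus $|l_i|\le1$ on $\Omega$. ∎

Let $P_\pm(Y|X)$ be the density of $VX$ given $y=\pm1$, and write $P_\pm=\bar P\pm\Delta$.

**Proposition 7.** *There is a probability density $\pi$ on frames such that, for all frames $X$ and $Y$,*

$$|\Delta(Y|X)|\le n^{23r^2}\lambda^{n/2}\,\pi(Y). \tag{7}$$

*Proof.* Lemma 5 with $F=BX$ gives $\Delta(Y|X)=\mathbb E[y\,K(Y,X^\dagger MX)]$. Expand $K(Y,\cdot)$ by Lemma 6(i). Since $\operatorname{tr}(\Theta X^\dagger MX)=\operatorname{tr}(X\Theta X^\dagger M)$, Lemma 4 applies to each plane wave. Together with Lemma 6(ii), this gives

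$$|\Delta(Y|X)|\le4n\lambda^{n/2}(2D)^{r^2}\sum_{i=1}^NK(Y,G_i).$$

Take $\pi=N^{-1}\sum_iK(\cdot\,,G_i)$, which is a probability density by Lemma 5. The prefactor satisfies $4n(2D)^{r^2}N\le4n(4n^{20})^{r^2}\le n^{23r^2}$ for $n\ge4$. ∎

The density $\pi$ does not depend on $X$, which is what controls adaptivity.

*Proof of Theorem 1(b).* By Lemmas 1 and 2, the bias is at most the supremum over deterministic algorithms of $\int|\Delta(Y|X(Y))|\,dY$. By Eq. (7), this is at most $\delta$.

For $T$ circuits, change their labels from $-1$ to $+1$ one at a time. At each step the other circuits can be simulated internally, so $\mathbb E\hat y$ changes by at most $2\delta$. The bias is half of the total change, which is at most $T\delta$. ∎

*Proof of Theorem 1(c).* On states with at most $n_j$ photons, the circuit acts by a matrix whose entries are polynomials of degree at most $n_j$ in $V$. Thus $\mathbb E[\hat y\,|\,V]$ is a polynomial of degree at most $2(n-1)$ in $V$ and its conjugate. Average it over $R$ and $W$. By (F1), the result is a polynomial of degree at most $n-1$ in the matrices $B_\pm^\dagger B_\pm=(I\pm M)/2$.

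Fix the matching. Then $y$ is the product of $n/2$ independent signs $s$, one per pair, with $s=-1$ for a split pair. A monomial of degree at most $n-1$ in $M$ has degree at most one in the block $M'$ of some pair. For that pair $\mathbb E s=0$ because $p=1/2$. Also $\mathbb E[sM']=0$, by the random routing and the random phase. Every monomial is therefore uncorrelated with $y$, and the bias is zero. ∎

### Limits of the advantage

*Proof of Theorem 2(a).* The diagonal entries of $M$ lie in $\{0,\pm1\}$. The number of nonzero ones is twice the number of split pairs, so it suffices to find the diagonal.

Let $\ell=\lceil2\sqrt n\rceil$. Give each mode $a$ a row $i(a)$ and a column $j(a)$, all independent and uniform in $\{1,\dots,\ell\}$. Let $x_i$ and $x'_j$ be the indicator vectors of row $i$ and column $j$. With $2\ell$ bright coherent pulses and heterodyne detection, we obtain all $Vx_i$ and $Vx'_j$ to any desired accuracy and confidence. Since $W$ commutes with $Z$, on the event of Lemma 3 we have

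$$\big|(Vx_i)^\dagger Z(Vx'_j)-x_i^\dagger Mx'_j\big|\le2\|R-I\|\,\|x_i\|\,\|x'_j\|\le2/n.$$

The quantity $x_{i(a)}^\dagger Mx'_{j(a)}$ equals $M_{aa}$ unless another nonzero entry $M_{bc}$ has $i(b)=i(a)$ and $j(c)=j(a)$. There are $n$ nonzero entries, and at most two of them have $b=a$ or $c=a$. The probability of such a coincidence is thus at most $n/\ell^2+2/\ell$, which is below $1/3$ for large $n$.

Repeat with $O(\log n)$ independent assignments, round the estimates, and take a majority vote for each $a$. By Hoeffding's inequality and a union bound, the whole diagonal is correct with probability at least $1-1/n^2$. ∎

*Proof of Theorem 2(b).* We use phase averaging, as in Glynn's formula for the permanent [21]. Let $z$ and $z'$ have independent uniform phases as their entries on the $n$ occupied modes. Put

$$x=z+z',\qquad\chi=\prod_j\bar z_jz'_j,\qquad|x;n\rangle=\frac1{\sqrt{n!}}\Big(\sum_jx_ja_j^\dagger\Big)^n|0\rangle.$$

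The vector $|x;n\rangle$ has squared norm $\|x\|^{2n}\le(4n)^n$. In $\mathbb E[\chi\,|x;n\rangle\langle x;n|]$, a term survives only if the ket supplies $z_1\cdots z_n$ and the bra supplies $\bar z'_1\cdots\bar z'_n$. Taking Hermitian parts gives

$$\mathbb E\big[\operatorname{Re}\chi\ |x;n\rangle\langle x;n|\big]=n!\,|\bar n\rangle\langle\bar n|. \tag{8}$$

Send the coherent state of amplitude $\sqrt n\,x/\|x\|$, and test whether the output lies in the $n$-photon subspace. This happens with probability $e^{-n}n^n/n!$. If it does not, guess at random. If it does, apply the measurement of the multi-photon learner, and multiply its guess by a random sign of mean $\operatorname{Re}\chi\,\big(\|x\|^2/(4n)\big)^n$.

By Eq. (8), for every $V$ the mean of this guess is that of the multi-photon learner multiplied by

$$\frac{e^{-n}n^n}{n!}\cdot\frac{n!}{(4n)^n}=(4e)^{-n}.\qquad∎$$

### Supervised learning with lossy multi-photon states

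*Construction for Theorem 3.* Take $\rho$ and $\beta$ from (F4). For an even block size $g\ge\max\{4,2r\}$, set

$$t=\lceil\eta^{-g}\ln(4/\beta)\rceil,\qquad\delta_g=g^{23r^2}(7/9)^{g/2}.$$

Since $\eta>\sqrt7/3$, we have $t\delta_g\to0$ as $g\to\infty$. Fix $g$ so large that $t\delta_g\le\rho/4$ and $2/g^2\le\beta/4$. Take a code from (F4) of length $\ell=\lfloor n/(gt)\rfloor$ and dimension $k\ge\rho\ell$.

To draw a circuit, choose $u\in\mathbb F_2^k$ uniformly, encode it, and repeat each code bit $t$ times. The $b$th of the resulting $t\ell$ bits is $v_b\cdot u$, for a fixed vector $v_b\in\mathbb F_2^k$. Draw independent $g$-mode circuits $V_b$ from Eq. (1), with $p=1/4$ and label $(-1)^{v_b\cdot u}$. Let $V$ be their direct sum, with the identity on any remaining modes. The target labels are $y_w=(-1)^{w\cdot u}$.

*Proof of Theorem 3(a).* Uniform loss commutes with linear optics. A block therefore delivers all $g$ photons with probability $\eta^g$, and in that case its statistics are ideal.

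Read each code bit from the first of its $t$ blocks that delivers $g$ photons, and guess if there is none. Given $u$, the bits are wrong independently, each with probability at most

$$(1-\eta^g)^t+2/g^2\le\beta/2.$$

By Hoeffding's inequality and (F4), one shot yields $u$ except with probability $e^{-\beta^2\ell/2}$.

Take $L=2k\le n$ training circuits. Their vectors $u$ span $\mathbb F_2^k$ except with probability at most $2^{-k}$. If they span and all are decoded correctly, the labels determine $w$ by Gaussian elimination. Training therefore fails with probability at most $2^{-k}+2ke^{-\beta^2\ell/2}$. On a test circuit, the learner decodes $u$ and outputs $(-1)^{w\cdot u}$. Since $k$ and $\ell$ are linear in $n$, the claim follows. ∎

*Proof of Theorem 3(b).* Reveal $w$ to the learner. It can then generate training data by itself, so only its queries to the test circuit matter. A query to $V$ is one query to every block. By Lemmas 1 and 2, given $u$, the answers have density

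$$\prod_b\big[\bar P(Y_b|X_b)+(-1)^{v_b\cdot u}\Delta(Y_b|X_b)\big],\qquad X_b=X_b(Y).$$

Multiply by $(-1)^{w\cdot u}$, expand the product and average over $u$. Only the sets $A$ of blocks with $\sum_{b\in A}v_b=w$ survive. By Proposition 7, the term belonging to $A$ has modulus at most

$$\delta_g^{|A|}\prod_{b\in A}\pi(Y_b)\prod_{b\notin A}\bar P(Y_b|X_b).$$

Fix the frames $Y_b$ for $b\in A$. Feeding their columns to the algorithm as answers leaves an adaptive algorithm on the other blocks. By Lemma 2, the second product then integrates to one. The first product also integrates to one. Hence the bias of every algorithm is at most

$$\epsilon(w)=\sum_{A:\ \sum_{b\in A}v_b=w}\delta_g^{|A|}.$$

Summing over all targets gives

$$\sum_w\epsilon(w)=(1+\delta_g)^{t\ell}\le e^{\rho\ell/4}\le2^{k/2}.$$

Thus $\epsilon(w)\le2^{-k/4}$ for all but a fraction $2^{-k/4}$ of the targets. This exceptional set does not depend on the learner. Since $k$ is linear in $n$, the theorem follows for a sufficiently small $c>0$. ∎
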